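\documentclass[a4paper,11pt]{article}
\usepackage{amsthm,amsmath,amssymb,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rmk}{Remark}[section]
\newtheorem{exm}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{\textbf{Pathwise integral representation of arbitrary random variables without small deviation assumptions}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X$ be a continuous adapted process on $[0,1]$ whose paths have infinite variation on every interval $[t,1]$, and whose variation index at time $1$ differs from $2$. We prove that every $\F_{1-}$-measurable random variable is a classical Riemann--Stieltjes integral $\int_0^1\psi\ud X$, where $\psi$ is adapted, continuous on $[0,1]$ and arbitrarily small. For Gaussian quasi-helices of index $H\ne\frac12$, such as fractional Brownian motion, $\psi$ can be taken H\"older continuous of order $1-H$. If the filtration produces new randomness arbitrarily close to time $1$, then infinite variation is necessary and the order $1-H$ is optimal. For any continuous adapted process with integrable supremum in such a filtration, we give a necessary and sufficient condition for all these random variables to be improper integrals of adapted $\gamma$-H\"older processes. As an application, for fractional Brownian motion with $H\neq\frac12$ in its own filtration, we characterize the random variables which admit an integrand of H\"older order greater than $1-H$.
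\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Overview and motivation}

To hedge a claim $\xi$ by trading an asset with price $X$ means to find an adapted process $\psi$ such that
\begin{equation}\label{rep}
\xi=\int_0^1\psi_t\ud X_t .
\end{equation}
Dudley \cite{D} showed that every functional of Brownian motion has this form, with an It\^o integral and a generally unbounded integrand. The pathwise problem was first studied by Mishura, Shevchenko and Valkeila \cite{MSV}, for fractional Brownian motion with $H>\frac12$. They represented every $\xi$ as an improper integral, with no bound on the integrand. They obtained a proper (generalized Lebesgue--Stieltjes) integral when $\xi$ is the final value of an adapted H\"older continuous process.

The construction in \cite{MSV} rests on a small deviation estimate. It was carried over in \cite{V,SV1,SV2} to integrands continuous on $[0,1)$, and to other integrators which satisfy such an estimate and are H\"older continuous of order greater than $\frac12$. Our starting point is the paper of Azmoodeh and Viitasaari \cite{AV}, who derive small deviation estimates from concentration of measure. Their representation theorem concerns Gaussian processes with
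\begin{equation}\label{class}
c|t-s|^{2\beta}\le \E(X_t-X_s)^2\le C|t-s|^{2H}
\end{equation}
and a bound on the mixed derivative of the covariance. It requires $H>\frac12$, $\beta<\frac{3H}{H+2}$ and a H\"older condition on $\xi$. Later, Mishura and Shevchenko \cite{MS} admitted general exponents in the small deviation estimate. For fractional Brownian motion, Shalaiko and Shevchenko \cite{SS} weakened the condition on $\xi$ to a log-H\"older one by extending the fractional integral.

All these theorems on proper pathwise integrals restrict $\xi$. It is observed in \cite[Remarks 2.5 and 2.6]{MS} that the method used there cannot avoid such a restriction, and that a small deviation estimate is not the optimal hypothesis, since the problem is invariant under equivalent changes of measure. This leaves two questions. Which property of $X$ is responsible for the representation? And which random variables can be represented?

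\subsection{Main results and advantages}

We understand \eqref{rep} as a limit of Riemann--Stieltjes sums, along arbitrary partitions with arbitrary tags. The integral of a continuous adapted process is $\F_{1-}$-measurable, so this is the largest class of $\xi$ one can hope for. Define the \emph{variation index at time $1$} by
\begin{equation}\label{index}
v=\lim_{t\uparrow1}\ \inf\{q\ge1:\ X\text{ has finite $q$-variation on }[t,1]\}\in[1,\infty].
\end{equation}
Our main result, Theorem \ref{thm:sup}, is the following.
\begin{quote}
\emph{If almost surely $v\ne2$ and $X$ has infinite variation on every $[t,1]$, then every $\F_{1-}$-measurable $\xi$ has the form \eqref{rep}, with $\psi$ adapted, continuous on $[0,1]$ and arbitrarily small.}
\end{quote}
Thus no regularity of $\xi$ is needed, and the assumptions on $X$ concern only its paths. The theorem also covers rough integrators, such as fractional Brownian motion with $H<\frac12$. For the Gaussian processes \eqref{class} with $H>\frac12$ and $\beta<1$, all the other conditions of \cite{AV} can be dropped (Corollary \ref{cor:gauss}). Infinite variation is necessary whenever the filtration is \emph{rich}, that is, produces new randomness arbitrarily close to time $1$. The assumption $v\neq2$ cannot be omitted (Proposition \ref{prop:mixed}).

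We then determine how regular the integrand can be.
\begin{itemize}
\item Suppose that $\E\|X\|_\infty<\infty$ and the filtration is rich. Every $\xi$ is an \emph{improper} integral of an adapted $\gamma$-H\"older process, $0<\gamma<1$, if and only if, for every $s<1$,
\[
\int_s^1\!\!\int_0^1\big|\E[X_{(t+h)\wedge1}-X_t\mid\F_t]\big|\,h^{\gamma-2}\ud h\ud t=\infty\quad\text{a.s.}
\]
This is Theorem \ref{thm:holder}. It has no assumption on $v$.
\item For a centered Gaussian process satisfying \eqref{class} with $\beta=H\ne\frac12$, every $\xi$ is a \emph{proper} integral of an adapted $(1-H)$-H\"older process. In a rich filtration no larger order works (Theorem \ref{thm:helix}).
\item For fractional Brownian motion with $H\ne\frac12$ in its own filtration, the claims which admit a larger order are those with a sufficiently accurate first order expansion in $X$ at time $1$ (Theorem \ref{thm:young}).
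\end{itemize}
We do not obtain a criterion for proper representation when $v=2$.

Several ingredients of the proofs are known. Following adapted approximations of $\xi$ over successive time intervals is the scheme of \cite{D,MSV}. Trading at level crossings to profit from a variation index different from $2$ is an idea of game-theoretic probability \cite{TKT,Vo}. Betting on the sign of a predicted increment, and controlling the martingale remainder, comes from proofs of the semimartingale property \cite{DS,BSV}; a related decomposition underlies stochastic sewing \cite{Le}. The additional point here is that one unit can be earned arbitrarily late, with an arbitrarily small position, while the error of \emph{every} Riemann sum stays bounded.

\subsection{Plan}

Section \ref{sec:main} contains the general theorems. Section \ref{sec:ex} treats H\"older continuous processes, Gaussian processes and an example with $v=2$. Section \ref{sec:app} describes the claims that can be hedged with H\"older order greater than $1-H$.

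\section{Main results: general approach}\label{sec:main}

Throughout, $(\Omega,\F,(\F_t)_{t\in[0,1]},\Pro)$ satisfies the usual conditions, and $X$ is continuous and adapted. We put $X_t=X_1$ and $\F_t=\F_1$ for $t>1$, and extend integrands by zero to $t<0$. We write $\|\cdot\|_\gamma$ for the $\gamma$-H\"older seminorm on $[0,1]$, and $\TV(f;J)$ and $\osc(f;J)$ for the total variation and the oscillation on an interval $J$. We also set
\[
O_s=\osc(X;[s,1]),\qquad A_hf(t)=\frac1h\int_{t-h}^tf(u)\ud u .
\]

\begin{defn}
A \emph{claim} is a real random variable measurable with respect to $\F_{1-}=\sigma(\bigcup_{t<1}\F_t)$. A \emph{strategy} is a continuous adapted process on $[0,1]$. It is \emph{elementary on $[s,s']$} if its paths are Lipschitz and vanish outside $(s,s')$.

A strategy $\psi$ \emph{represents} $\xi$ if almost surely the Riemann--Stieltjes integral $\int_0^1\psi\ud X$ exists and equals $\xi$. It represents $\xi$ \emph{improperly} if almost surely $\int_0^t\psi\ud X$ exists for all $t<1$ and tends to $\xi$ as $t\uparrow1$.
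\end{defn}

Since $X$ is continuous, a representation is also an improper representation.

\begin{defn}
The filtration is \emph{rich} if for every $t<1$ there are $t'\in(t,1)$ and an $\F_{t'}$-measurable symmetric $\pm1$-valued random variable independent of $\F_t$.
\end{defn}

Richness is used only for necessity. The natural filtration of a Gaussian process is rich if $\Var(X_{t'}\mid\F_t)>0$ for $t<t'$: take the sign of $X_{t'}-\E[X_{t'}\mid\F_t]$. This covers fractional Brownian motion.

\subsection{From unit gains to representations}

For a Lipschitz function $\phi$, define the seminorm
\[
D(\phi)=\sup\Big|\sum_j\phi(\theta_j)(X_{u_j}-X_{u_{j-1}})-\int_0^1\phi\ud X\Big|,
\]
where the supremum runs over all partitions $(u_j)$ of $[0,1]$ and all tags $\theta_j\in[u_{j-1},u_j]$.

\begin{lem}\label{lem:D}
For every partition $\mathcal J$ of $[0,1]$ into finitely many intervals,
\[
D(\phi)\le\sum_{J\in\mathcal J}\big(2\TV(\phi;J)+4\|\phi\|_\infty\big)\osc(X;J).
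\]
\end{lem}

\begin{proof}
Let $I$ be an interval of a tagged partition, with tag $\theta$, and suppose that $I\cap J=[a,b]$ with $a<b$. Integration by parts gives
\[
\Big|\int_a^b(\phi-\phi(\theta))\ud X\Big|\le\big(\TV(\phi;[a,b])+|\phi(b)-\phi(\theta)|\big)\osc(X;J).
\]
If $I\subset J$, then $|\phi(b)-\phi(\theta)|\le\TV(\phi;I)$. For each $J$ there are at most two other such intervals $I$, and for them we use the bound $2\|\phi\|_\infty$. Now sum over $I$ and $J$.
\end{proof}

\begin{prop}\label{prop:iter}
Let $\|\cdot\|$ be $\|\cdot\|_\infty$ or $\|\cdot\|_\gamma$. Assume that for every $\eta\in(0,1)$ there is $R(\eta)<\infty$ with the following property. For all $s<1$ and $\epsilon\in(0,1)$ there are $s'\in(s,1)$ and an elementary strategy $\phi$ on $[s,s']$ such that $\|\phi\|\le\epsilon$ and, with probability at least $1-\eta$,
\begin{equation}\label{unit}
\Big|\int_0^1\phi\ud X-1\Big|\le\epsilon\quad\text{and}\quad D(\phi)\le R(\eta).
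\end{equation}
Then for every $\epsilon>0$ every claim is represented by a strategy $\psi$ with $\|\psi\|\le\epsilon$. If the assumption holds with $\sup_t|\int_0^t\phi\ud X|$ in place of $D(\phi)$, the conclusion holds for improper representation.
\end{prop}

\begin{rmk}
It is essential that $R(\eta)$ does not depend on $s$. We can therefore wait as long as we like for an accurate prediction of $\xi$, and this is why $\xi$ needs no regularity. The strategy constructed below is locally Lipschitz on $[0,1)$ and vanishes at $0$ and $1$.
\end{rmk}

\begin{proof}[Proof of Proposition \ref{prop:iter}]
Let $\epsilon<1$, $R_n=R(2^{-n})$ and $d_n=2^{-n}/\max(1,R_1,\dots,R_{n+1})$. By martingale convergence we can choose $u_n\uparrow1$ such that $z_n=\tan\E[\arctan\xi\mid\F_{u_n}]$ satisfies $\Pro(|z_n-\xi|>d_n)\le2^{-n}$.

Suppose that elementary strategies $\psi_1,\dots,\psi_{n-1}$ have been constructed, and choose $t_n\in[u_n,1)$ after which they all vanish. The variable
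\[
r_n=z_n-\sum_{k<n}\int_0^1\psi_k\ud X
\]
is $\F_{t_n}$-measurable. Choose $K_n\ge1$ with $\Pro(|r_n|>K_n)\le2^{-n}$. Let $\phi_n$ be given by the assumption with $(\eta,s,\epsilon)$ replaced by $(2^{-n},t_n,\epsilon d_n/K_n)$, and put
\[
\psi_n=r_n\one_{\{|r_n|\le K_n\}}\phi_n .
\]
Since $\|\psi_n\|\le\epsilon2^{-n}$, the sum $\psi=\sum_{n\ge1}\psi_n$ is a strategy with $\|\psi\|\le\epsilon$.

By the Borel--Cantelli lemma, almost surely for all large $n$ we have $|z_n-\xi|\le d_n$ and $|r_n|\le K_n$, and $\phi_n$ satisfies \eqref{unit}. For these $n$,
\[
\Big|\sum_{k\le n}\int_0^1\psi_k\ud X-z_n\Big|\le d_n,\qquad |r_{n+1}|\le3d_n .
\]
Hence $\sum_n\int_0^1\psi_n\ud X=\xi$ and $\sum_nR_n|r_n|<\infty$, so that $\sum_nD(\psi_n)<\infty$. If $S$ denotes the Riemann sum over a tagged partition, then
\[
S(\psi)-\xi=\sum_n\Big(S(\psi_n)-\int_0^1\psi_n\ud X\Big).
\]
The $n$th term is bounded by $D(\psi_n)$ and tends to zero with the mesh. Dominated convergence proves the first assertion. Under the second assumption we have instead $\sup_t|\int_0^t\psi_n\ud X|\le R_n|r_n|\to0$, which gives $\int_0^t\psi\ud X\to\xi$.
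\end{proof}

All our negative results rest on the next lemma; compare \cite[Example 3.4]{MSV}.

\begin{lem}\label{lem:bad}
Let the filtration be rich, and let $u_n<1$, $n\ge1$. There is a bounded claim $\xi$ such that, for every sequence of $\F_{u_n}$-measurable variables $z_n$, almost surely $|\xi-z_n|>3^{-n}$ for all large $n$.
\end{lem}

\begin{proof}
Choose increasing $t_n\in[u_n,1)$ and symmetric signs $\theta_n$ which are $\F_{t_{n+1}}$-measurable and independent of $\F_{t_n}$. Put $\xi=\sum_n2^{-n}\theta_n$. Given $\F_{t_n}$, this variable is uniform on an interval of length $2^{2-n}$. Thus $\Pro(|\xi-z_n|\le3^{-n})\le(2/3)^n$, which is summable.
\end{proof}

\subsection{Integrands small in the supremum norm}

\begin{thm}\label{thm:sup}
Consider the condition
\begin{equation}\label{infvar}
\TV(X;[t,1])=\infty\quad\text{a.s., for every }t<1 .
\end{equation}
\begin{enumerate}
\item If \eqref{infvar} holds and $v\ne2$ a.s., then for every $\epsilon>0$ every claim is represented by a strategy $\psi$ with $\|\psi\|_\infty\le\epsilon$.
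\item If \eqref{infvar} fails and the filtration is rich, then some bounded claim is not represented, even improperly, by any strategy.
\end{enumerate}
\end{thm}

\begin{proof}
We prove (1) by verifying the assumption of Proposition \ref{prop:iter}.

\emph{Step 1: reduction to two cases.} Fix $\eta$. Choose $1<p_1<2<p_2$ and $s_0<1$ such that the disjoint events
\[
E_1=\{X\text{ has finite $q$-variation on $[s_0,1]$ for some }q<p_1\},\qquad E_2=\{v>p_2\}
\]
satisfy $\Pro(E_1\cup E_2)>1-\eta$. Let $s$ and $\epsilon$ be given. We are free to increase $s$. Since $E_1\in\F_{1-}$, we may assume that $s\ge s_0$ and that $\Pro(F\triangle E_1)<\eta$ for some $F\in\F_s$.

For $i=1,2$ we construct an elementary strategy $\phi_i$, bounded by $\epsilon$, which satisfies \eqref{unit} on $E_i$ outside a set of probability $\eta$, with $R$ depending only on $p_i$. Then $\one_F\phi_1+\one_{F^c}\phi_2$ satisfies \eqref{unit} with probability at least $1-4\eta$, which suffices. Fix $i$ and write $p=p_i$. Below, ``with high probability'' means on $E_i$ outside a set whose probability can be made as small as we wish.

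\emph{Step 2: level crossings.} For $t\in[s,1]$ let $Y_t=X_t-X_s$. For $k\ge0$ put $\tau^k_0=s$ and
\[
\tau^k_{j+1}=\inf\{t>\tau_j^k:|X_t-X_{\tau^k_j}|=2^{-k}\}.
\]
Let $N_k(t)=\#\{j\ge1:\tau_j^k\le t\}$ and $U_k(t)=2^{-kp}N_k(t)$, and let $Y^k_t=Y_{\tau^k_j}$ on $[\tau_j^k,\tau_{j+1}^k)$. Every crossing time of level $k$ is one of level $k+1$, and $|Y^{k+1}-Y^k|\le2^{-k}$. Almost surely,
\begin{equation}\label{facts}
2^{-k}N_k(1)\to\infty,\qquad U_k(1)\to0\ \text{ on }E_1,\qquad\sum_kU_k(1)=\infty\ \text{ on }E_2 .
\end{equation}
Indeed, $2^{-k}N_k(1)=\TV(Y^k;[s,1])$ and $Y^k\to Y$ uniformly, so the first statement follows from \eqref{infvar} by lower semicontinuity. The second holds because $2^{-kq}N_k(1)$ is bounded for some $q<p$. For the third, an interval $(a,b]$ with $|X_b-X_a|\ge2^{1-k}$ contains a crossing time of level $k$. Sorting the increments over any partition of $[s,1]$ by size, we bound the sum of their $p$th powers by $O_s^pN_0(1)+4^p\sum_kU_k(1)$. On $E_2$ these sums are unbounded.

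Since $N_k(1-)\ge N_k(1)-1$, \eqref{facts} also holds with $1-$ in place of $1$.

\emph{Step 3: a mixture of scales.} Summing the identity $2y(y'-y)=y'^2-y^2-(y'-y)^2$ along the crossings gives
\begin{equation}\label{square}
2\int_s^tY^k\ud X=Y_t^2-4^{-k}N_k(t)-(Y_t-Y_t^k)^2 .
\end{equation}
For integers $0\le k_0<k_1$ and $\kappa_0\in(0,\epsilon]$, put
\[
\kappa=(1-2^{1-p})2^{k_0(p-1)}\kappa_0,\qquad
\varphi=\pm\kappa\sum_{k=k_0}^{k_1-1}2^{k(2-p)}(Y^{k+1}-Y^k),
\]
with the sign $+$ if $i=1$ and $-$ if $i=2$. Then $|\varphi|\le\kappa\sum_{k\ge k_0}2^{k(1-p)}=\kappa_0$. Write
\[
G(t)=\int_s^t\varphi\ud X,\qquad\Sigma(t)=\sum_{k=k_0}^{k_1}U_k(t),\qquad\lambda=2^{p-2}.
\]
By \eqref{square}, twice the integral of $2^{k(2-p)}(Y^{k+1}-Y^k)$ equals $U_k-\lambda U_{k+1}$ up to an error of at most $2^{-kp}$. Therefore
\begin{equation}\label{gain}
2G(t)=|1-\lambda|\,\kappa\Sigma(t)\pm\kappa\big(\lambda U_{k_0}(t)-U_{k_1}(t)\big)+e(t),\qquad|e(t)|\le1 .
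\end{equation}
We claim that the parameters and a time $s_1\in(s,1)$ can be chosen so that, with high probability,
\begin{equation}\label{good}
\kappa_0(1+O_0)\le1,\qquad|1-\lambda|\,\kappa\Sigma(s_1)>4,\qquad2G\ge|1-\lambda|\,\kappa\Sigma-2\ \text{ on }[s,1].
\end{equation}
First take $\kappa_0$ small enough for the first inequality. The remaining choices use \eqref{facts}.
\begin{itemize}
\item If $i=1$, note that $\kappa\Sigma\ge(1-2^{1-p})\kappa_02^{-k_0}N_{k_0}$. Choose $k_0$ and then $s_1$ to obtain the second inequality. Then choose $k_1$ so that $\kappa U_{k_1}(1)\le1$ with high probability.
\item If $i=2$, let $k_0=0$ and decrease $\kappa_0$ so that $\kappa\lambda U_0(1)\le1$ with high probability. Then choose $k_1$ and $s_1$ to obtain the second inequality.
\end{itemize}
In both cases \eqref{gain} gives the third inequality.

Let $\sigma=\inf\{t\ge s:G(t)=1\}\wedge s_1$. On the event \eqref{good} we have
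\begin{equation}\label{stop}
G(\sigma)=1,\qquad\kappa\Sigma(\sigma)\le4/|1-\lambda| .
\end{equation}

\emph{Step 4: smoothing.} For $\delta<1-s_1$ put $\phi_i=A_\delta(\varphi\one_{[s,\sigma)})$. This strategy is elementary on $[s,s_1+\delta]$ and bounded by $\epsilon$. Since $\varphi$ is a step function, $\int_0^1\phi_i\ud X\to G(\sigma)$ pathwise as $\delta\to0$.

The function $f_k=(Y^{k+1}-Y^k)\one_{[s,\sigma)}$ is constant on the cells of the partition formed by $0,s,\sigma,1$ and the times $\tau_j^{k+1}\le\sigma$. At most $N_{k+1}(\sigma)+1$ cells lie in $[s,\sigma]$, and $X$ oscillates by at most $2^{-k}$ on each of them. Once $\delta$ is smaller than all the cell lengths, $A_\delta f_k$ has variation at most $2^{1-k}$ on each cell. Lemma \ref{lem:D} then gives
\[
D(A_\delta f_k)\le8\cdot2^{-k}\big(2^{-k}N_{k+1}(\sigma)+1+2O_0\big).
\]
Multiply by $\kappa2^{k(2-p)}$ and sum over $k_0\le k<k_1$. By \eqref{good} and \eqref{stop},
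\[
D(\phi_i)\le2^{p+3}\kappa\Sigma(\sigma)+16\kappa_0(1+O_0)\le\frac{2^{p+5}}{|1-\lambda|}+16 .
\]
The right side depends only on $p$. A sufficiently small deterministic $\delta$ thus yields \eqref{unit} with high probability, and (1) is proved.

For (2), choose $s$ such that $F=\{\TV(X;[s,1])<\infty\}$ has positive probability. Choose $u_n<1$ with $\Pro(F\cap\{\TV(X;[u_n,1])>4^{-n}\})\le2^{-n}$, and take $\xi$ from Lemma \ref{lem:bad}. If $\psi$ represented $\xi$ improperly, we would have $\xi-\int_0^{u_n}\psi\ud X=O(4^{-n})$ almost surely on $F$. This contradicts the lemma.
\end{proof}

\subsection{Integrands small in H\"older norms}

In this subsection $\E\|X\|_\infty<\infty$ and $\gamma\in(0,1)$. Let $\mu(\mathrm dh)=h^{\gamma-2}\ud h$ on $(0,1]$, and put
\[
m(t,h)=\E[X_{t+h}-X_t\mid\F_t],\qquad\Lambda(s,t)=\int_s^t\!\!\int|m(u,h)|\,\mu(\mathrm dh)\ud u .
\]
We take a version of $m$ which is \emph{progressive}, meaning measurable for the product of the progressive $\sigma$-field in $(t,\omega)$ and the Borel $\sigma$-field in $h$; see \cite{SY}.

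\begin{thm}\label{thm:holder}
Let $\E\|X\|_\infty<\infty$ and $\gamma\in(0,1)$, and consider the condition
\begin{equation}\label{crit}
\Lambda(s,1)=\infty\quad\text{a.s., for every }s<1 .
\end{equation}
\begin{enumerate}
\item If \eqref{crit} holds, then for every $\epsilon>0$ every claim is represented improperly by a strategy $\psi$ with $\|\psi\|_\gamma\le\epsilon$.
\item If \eqref{crit} fails and the filtration is rich, then some bounded claim is not represented improperly by any strategy with $\gamma$-H\"older paths.
\end{enumerate}
\end{thm}

We first prove two lemmas. Fix $s<1$, $s'\in(s,2]$ and $0<h_1<h_0\le1$, and set
\[
T_0=\{(t,h):h_1\le h\le h_0,\ s\le t<1,\ t+h\le s'\},\qquad w=\int_0^{h_0}h\,\mu(\mathrm dh)=\frac{h_0^\gamma}\gamma .
\]
Double integrals are taken with respect to $\mathrm dt\,\mu(\mathrm dh)$. For a progressive $g$ with $|g|\le\one_{T_0}$, define
\[
\Psi_g(t)=\int\Psi_{g,h}(t)\,\mu(\mathrm dh),\qquad\Psi_{g,h}(t)=\int_{t-h}^tg(u,h)\ud u .
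\]
The increments of $\Psi_{g,h}$ over a time $\delta$ are at most $2\min(\delta,h)$. Hence $\Psi_g$ is a Lipschitz strategy with $\|\Psi_g\|_\gamma\le C_\gamma:=\frac2{\gamma(1-\gamma)}$. If $s'<1$, it is elementary on $[s,s']$.

\begin{lem}\label{lem:conc}
Let $\tau$ be a stopping time and $T=T_0\cap\{t<\tau\}$. Suppose that $|g|\le\one_T$ and $\E\iint_T|m|\le L$. Put
\[
Z=\sup_{t\le1}\Big|\int_0^t\Psi_g\ud X-\int_0^t\!\!\int g(u,h)m(u,h)\,\mu(\mathrm dh)\ud u\Big| .
\]
Then $\E[Z\one_{\{O_s<K\}}]\le6Kw+3\sqrt{KwL}$ for every positive $K\ge\E O_s$.
\end{lem}

\begin{proof}
Let $\rho=\inf\{t\ge s:|X_t-X_s|=K\}$, $Y_t=X_{t\wedge\rho}-X_s$ and $\tilde m(t,h)=\E[Y_{t+h}-Y_t\mid\F_t]$ for $t\geq s$. On $\{O_s<K\}$ we have $\rho=\infty$, so we may replace $\tau$ by $\tau\wedge\rho$ and $g$ by $g\one_{\{t<\rho\}}$. On $T$ we then have $|m-\tilde m|\le\E[O_s\one_{\{t<\rho\le t+h\}}\mid\F_t]$. Consequently,
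\begin{equation}\label{local}
\E\iint_T|m-\tilde m|\le w\,\E O_s\le Kw .
\end{equation}
Integration by parts and Fubini's theorem give
\[
\int_0^t\Psi_g\ud X=\int_0^t\!\!\int g(u,h)(X_{(u+h)\wedge t}-X_u)\,\mu(\mathrm dh)\ud u .
\]
Replacing $(u+h)\wedge t$ by $u+h$ changes this by at most $wO_s$. For $0\le r<h$ let $u_j=s+r+jh$ and $\Delta_j=Y_{u_{j+1}}-Y_{u_j}$, and put
\[
M(r,h)=\max_n\Big|\sum_{j=0}^ng(u_j,h)\big(\Delta_j-\tilde m(u_j,h)\big)\Big| .
\]
On $\{O_s<K\}$ we obtain
\begin{equation}\label{Zb}
Z\le Kw+\iint_T|m-\tilde m|+\int_{h_1}^{h_0}\!\!\int_0^hM(r,h)\ud r\,\mu(\mathrm dh).
\end{equation}
The indices with $(u_j,h)\in T$ form an initial segment, and the event $\{(u_j,h)\in T\}$ belongs to $\F_{u_j}$. Moreover $|Y|\le K$ and $\Delta_j^2=Y_{u_{j+1}}^2-Y_{u_j}^2-2Y_{u_j}\Delta_j$. Doob's inequality therefore gives
\[
\E M(r,h)^2\le4\,\E\sum_{(u_j,h)\in T}\Delta_j^2\le4K^2+8K\,\E\sum_{(u_j,h)\in T}|\tilde m(u_j,h)| .
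\]
By \eqref{local}, the integral of the right side with respect to $\mathrm dr\,\mu(\mathrm dh)$ is at most $12K^2w+8KL$. This measure has mass at most $w$. By the Cauchy--Schwarz inequality, the last term of \eqref{Zb} has expectation at most $4Kw+3\sqrt{KwL}$. Together with \eqref{local}, this proves the lemma.
\end{proof}

\begin{lem}\label{lem:unit}
Let $s'<1$, $\Gamma=\iint_{T_0}|m|$ and $L>0$. There is a progressive $g$ with $|g|\le\one_{T_0}$ such that $\phi=\Psi_g/L$ has the following property. For $\epsilon\in(0,1)$ and positive $K\ge\E O_s$, the inequalities
\[
\Big|\int_0^1\phi\ud X-1\Big|\le\epsilon,\qquad\sup_t\Big|\int_0^t\phi\ud X\Big|\le2
\]
hold outside an event of probability at most
\begin{equation}\label{fail}
\Pro(\Gamma<L)+\Pro(O_s\ge K)+\epsilon^{-1}(6x+3\sqrt x),\qquad x=Kw/L .
\end{equation}
\end{lem}

\begin{proof}
Let $\tau$ be the first time at which the continuous process $\int_0^t\int\one_{T_0}|m|\,\mu(\mathrm dh)\ud u$ reaches $L$. Apply Lemma \ref{lem:conc} with $g=\one_T\operatorname{sign}m$. Both inequalities hold on $\{\Gamma\ge L,\ Z\le\epsilon L\}$, and Markov's inequality gives \eqref{fail}.
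\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:holder}]
(1) Given $\eta,s,\epsilon$, take $L=C_\gamma/\epsilon$. Choose $K$ large and then $h_0$ small, so that the last two terms of \eqref{fail} add up to at most $\eta/2$. The regions $\{h>h_0\}$ and $\{t+h\ge1\}$ have finite $\mathrm dt\,\mu(\mathrm dh)$-measure, so their contribution to $\Lambda(s,1)$ is integrable. By \eqref{crit}, $\Gamma\to\infty$ almost surely as $h_1\downarrow0$ and $s'\uparrow1$. We can thus arrange that $\Pro(\Gamma<L)\le\eta/2$. Lemma \ref{lem:unit} now verifies the second assumption of Proposition \ref{prop:iter}, with $R=2$.

(2) Let $\psi$ have $\gamma$-H\"older paths and represent a claim $\xi$ improperly. Fix $s<1$, $b>0$ and a positive $a\ge\E O_s$, and let
\[
B=\{\Lambda(s,1)\le a,\ O_s<a,\ \|\psi\|_\gamma\le b\}.
\]
We first show that, with $C$ depending only on $\gamma$,
\begin{equation}\label{tail}
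\E\Big[\one_B\Big|\xi-\int_0^s\psi\ud X-\psi_s(X_1-X_s)\Big|\Big]\le Cab .
\end{equation}
Put $f=(\psi-\psi_s)\one_{[s,1]}$. We have $\partial_hA_hf(u)=h^{-1}(f(u-h)-A_hf(u))$, and $\partial_hA_h^2f=2A_h\partial_hA_hf$ because convolutions commute. Integrating over $h\in[\delta,1]$ gives
\[
A_\delta^2f=A_1^2f+2b\,\Psi_g,\qquad g(u,h)=\frac{A_hf(u)-f(u-h)}{b\,h^\gamma}\,\one_{\{\delta\le h\le1\}} .
\]
Take $h_1=\delta$, $h_0=1$, $s'=2$ and $\tau=\inf\{t\ge s:\Lambda(s,t)>a\}\wedge1$. By monotone convergence $\Lambda(s,\tau)\le a$. On $B$, truncating $g$ to $[-1,1]$ and multiplying it by $\one_T$ does not change $\Psi_g$. Also, on $B$ the function $A_1^2f$ has supremum and variation at most $b$, so $|\int_s^tA_1^2f\ud X|\le2ab$. Lemma \ref{lem:conc} with $K=L=a$ yields
\begin{equation}\label{tail2}
\E\Big[\one_B\Big|\int_s^tA_\delta^2f\ud X\Big|\Big]\le Cab,\qquad s<t<1 .
\end{equation}
For fixed $t$ let $I=\int_s^tf\ud X$ and $\Phi(h)=\int_s^tf(u)(X_{(u+h)\wedge t}-X_u)\ud u$. Writing $u=s+r+jh$ and using $f(s)=0$, we see that $\Phi(h)/h$ is an average of Riemann sums for $I$ of mesh at most $h$. Hence $\Phi(h)=h(I+o(1))$, and
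\[
\int_s^tA_\delta^2f\ud X=\delta^{-2}\int_0^\delta\big(\Phi(r+\delta)-\Phi(r)\big)\ud r\longrightarrow I\qquad(\delta\to0).
\]
Now \eqref{tail} follows from \eqref{tail2} by Fatou's lemma, letting $\delta\to0$ and then $t\uparrow1$.

If \eqref{crit} fails, then $F=\{\Lambda(s_0,1)<\infty\}$ has positive probability for some $s_0$. Choose $u_n<1$ with $\E O_{u_n}\le16^{-n}$ and $\Pro(F\cap\{\Lambda(u_n,1)>8^{-n}\})\le2^{-n}$, and take $\xi$ from Lemma \ref{lem:bad}. Suppose that $\psi$ as above exists for this $\xi$. Apply \eqref{tail} with $s=u_n$ and $a=8^{-n}$. The Borel--Cantelli lemma gives $\xi-\int_0^{u_n}\psi\ud X=O(4^{-n})$ almost surely on $F\cap\{\|\psi\|_\gamma\le b\}$. For large $b$ this event has positive probability, a contradiction.
\end{proof}

\subsection{Relation to concentration of measures}

For Gaussian processes, conditions \eqref{infvar} and \eqref{crit} ask that certain norms of Gaussian vectors be large. As in \cite{AV}, concentration of measure reduces this to a lower bound for their means. We need only the following weak and standard form of that principle.

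\begin{lem}\label{lem:gauss}
Let $N$ be the norm of a nonzero centered Gaussian vector in a separable Banach space. Then $\Pro(N\le\frac13\eta^2\,\E N)\le\eta$ for every $\eta\in(0,1)$.
\end{lem}

\begin{proof}
Let $\sigma^2$ be the supremum of the variances of the linear functionals of norm one. Suppose that $\Pro(N\le a)>\eta$. The bound on a one-dimensional Gaussian density gives $\sigma\le a/\eta$. The Gaussian Poincar\'e inequality gives $\Var N\le\sigma^2$. By Chebyshev's inequality, $\E N\le a+\sigma\eta^{-1/2}\le2a\eta^{-2}$. This is impossible for $a=\frac13\eta^2\,\E N$.
\end{proof}

In particular, Gaussian norms whose means tend to infinity tend to infinity in probability.

\section{Examples}\label{sec:ex}

\subsection{H\"older continuous processes}

H\"older continuity of order greater than $\frac12$ implies $v<2$. For the integrators considered in \cite{SV2,MS}, Theorem \ref{thm:sup} therefore gives a complete criterion.

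\begin{cor}
Let the paths of $X$ be H\"older continuous of order greater than $\frac12$, and let the filtration be rich. Then every claim is represented by a strategy if and only if \eqref{infvar} holds.
\end{cor}

\begin{rmk}\label{rmk:stable}
The assumptions of Theorem \ref{thm:sup}(1) are preserved by an equivalent change of measure, by an enlargement of the filtration, and by composition with a $C^1$ diffeomorphism onto an open interval. They also pass from $X$ to the processes $X_t+\int_0^ta_u\ud u$ of \cite{AV}, for any progressive $a$ with integrable paths.
\end{rmk}

\subsection{Gaussian processes}

\begin{cor}\label{cor:gauss}
Let $X$ be centered Gaussian with $\E(X_t-X_s)^2\ge c|t-s|^{2\beta}$, where $c>0$ and $\beta\in(0,1)$. Assume either that $\beta<\frac12$, or that $\E(X_t-X_s)^2\le C|t-s|^{2H}$ for some $H>\frac12$. Then for every $\epsilon>0$ every claim is represented by a strategy $\psi$ with $\|\psi\|_\infty\le\epsilon$.
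\end{cor}

\begin{proof}
Let $1\le q<1/\beta$ and $t<1$. By Jensen's inequality, the $\ell^q$-norm of the increments of $X$ over $n$ equal parts of $[t,1]$ has mean at least $c_tn^{1/q-\beta}$, with $c_t>0$. By Lemma \ref{lem:gauss}, the $q$-variation on $[t,1]$ is almost surely infinite. Hence \eqref{infvar} holds and $v\ge1/\beta$. In the first case $v>2$. In the second, Kolmogorov's criterion gives $v\le1/H<2$. Apply Theorem \ref{thm:sup}.
\end{proof}

A lower bound on the incremental variance does not in general imply the exponential small deviation estimates used in earlier work; see \cite{LS}.

A centered Gaussian process is a \emph{quasi-helix of index $H\in(0,1)$} if, for some $c_1,c_2>0$,
\[
c_1|t-s|^H\le\|X_t-X_s\|_{L^2(\Omega)}\le c_2|t-s|^H,\qquad s,t\in[0,1].
\]
Fractional, subfractional and bifractional Brownian motions are examples; see \cite{MS}. Kolmogorov's criterion and scaling give, for every interval $J$,
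\begin{equation}\label{osc}
\E\osc(X;J)\le C|J|^H .
\end{equation}

\begin{thm}\label{thm:helix}
Let $X$ be a quasi-helix of index $H\ne\frac12$.
\begin{enumerate}
\item For every $\epsilon>0$ every claim is represented by a strategy $\psi$ with $\psi_0=0$ and $\|\psi\|_{1-H}\le\epsilon$.
\item If the filtration is rich and $\gamma\in(1-H,1)$, then some bounded claim is not represented, even improperly, by any strategy with $\gamma$-H\"older paths.
\end{enumerate}
\end{thm}

\begin{proof}
Since $\E|m(t,h)|\le c_2h^H$, assertion (2) follows from Theorem \ref{thm:holder}. For (1) we verify the first assumption of Proposition \ref{prop:iter}. It suffices to do so in the usual augmentation of the natural filtration, where $m$ is a centered Gaussian field. Then $\Gamma$ is the norm of a centered Gaussian vector in $L^1(T_0)$.

We first bound $\E\Gamma$ from below. Since $H\ne\frac12$, there is an integer $n_0$ such that the intervals $[c_1n_0^H,c_2n_0^H]$ and $[c_1n_0^{1/2},c_2n_0^{1/2}]$ are at distance at least $2$. Let $t+n_0h\le1$. For $0\le j<n_0$ put $\Delta_j=X_{t+(j+1)h}-X_{t+jh}$ and $m_j=m(t+jh,h)$. The variables $\Delta_j-m_j$ are orthogonal, so two applications of the triangle inequality give
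\[
2h^H\le\bigg|\Big\|\sum_j\Delta_j\Big\|_{L^2}-\Big(\sum_j\|\Delta_j\|_{L^2}^2\Big)^{1/2}\bigg|\le2\sum_j\|m_j\|_{L^2}.
\]
Let $s<s'<1$ and $\ell=s'-s$, and integrate over $t\in[s,s'-n_0h]$. For every $\gamma\in(0,1)$ we obtain
\begin{equation}\label{mean}
\E\Gamma\ge c\,\ell\int_{h_1}^{h_0}h^{H+\gamma-2}\ud h\qquad\text{if }h_0\le\frac{\ell}{2n_0},
\end{equation}
where $c>0$ depends only on $n_0$.

Now let $\gamma=1-H$, and let $\eta,s,\epsilon$ be given. Take $s'=(1+s)/2$, $h_0=\ell/(2n_0)$, $K=\E O_s/\eta$ and $L=\frac13\eta^2\,\E\Gamma$. Let $\phi=\Psi_g/L$ be given by Lemma \ref{lem:unit}. By \eqref{mean}, $\E\Gamma\ge c\,\ell\log(h_0/h_1)$, so $L\to\infty$ as $h_1\to0$. For small $h_1$ we therefore have $\|\phi\|_{1-H}\le\epsilon$ and, by Lemma \ref{lem:gauss}, the quantity \eqref{fail} is at most $3\eta$.

It remains to bound $D(\phi)$. The function $\Psi_{g,h}$ is $2$-Lipschitz, is bounded by $h$, and vanishes outside $[s,s']$. Apply Lemma \ref{lem:D} with the cells $[0,s]$ and $[s',1]$, and at most $2\ell/h$ cells of length at most $h$ in between. By \eqref{osc}, $\E D(\Psi_{g,h})\le C(\ell h^H+h)$. Integrating with respect to $\mu$ gives, for small $h_1$,
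\[
\E D(\Psi_g)\le C'\big(\ell\log(h_0/h_1)+1\big)\le C''\,\E\Gamma ,
\]
where $C''$ depends only on $c_1,c_2,H$. Hence $D(\phi)\le3C''\eta^{-3}$ with probability at least $1-\eta$. This bound does not depend on $s$ or $\epsilon$, and \eqref{unit} holds with probability at least $1-4\eta$.
\end{proof}

\begin{exm}
Let $B^H$ be a fractional Brownian motion with $H\ne\frac12$. Every measurable functional of its path on $[0,1]$ is a Riemann--Stieltjes integral with respect to $B^H$ of an adapted $(1-H)$-H\"older process, and this order is optimal. By Remark \ref{rmk:stable}, every such functional can also be hedged from zero capital by holding at most $\epsilon$ units of the asset $\exp(B^H_t)$, long or short. We assert no deterministic lower bound for the intermediate wealth.
\end{exm}

\subsection{The critical index}

When $v=2$, proper and improper representation can differ.

\begin{prop}\label{prop:mixed}
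Let $X=W+B^H$ in its natural filtration, where $W$ is a Brownian motion independent of $B^H$ and $\frac12<H<\frac34$.
\begin{enumerate}
\item Let $\gamma\in(0,1)$. Every claim is represented improperly by a strategy with $\gamma$-H\"older paths if and only if $\gamma\le\frac32-2H$.
\item Some bounded claim is not represented by any strategy.
\end{enumerate}
\end{prop}

\begin{rmk}
Representations of arbitrary claims for this process were obtained in \cite{SV2}. They are not classical Riemann--Stieltjes integrals of processes continuous on $[0,1]$, so there is no conflict with (2).
\end{rmk}

\begin{proof}[Proof of Proposition \ref{prop:mixed}]
The filtration is rich, because $\Var(X_{t'}\mid\F_t)\ge t'-t$.

(1) For $h\le t\le1-h$, projection onto $X_t-X_{t-h}$ gives
\[
\|m(t,h)\|_{L^2}\ge\frac{(2^{2H-1}-1)h^{2H}}{(h+h^{2H})^{1/2}}\ge ch^{2H-1/2}.
\]
For a deterministic step function $f$ on $[0,t]$ we have $\Var(\int_0^t f\ud X)\ge\int_0^t f^2$. If $t+h\le1$, the covariance of $\int_0^tf\ud X$ and $X_{t+h}-X_t$ is
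\[
H\int_0^tf(t-x)\big((x+h)^{2H-1}-x^{2H-1}\big)\ud x .
\]
Since $H<\frac34$, the kernel has norm $Ch^{2H-1/2}$ in $L^2(0,\infty)$. Thus $\|m(t,h)\|_{L^2}\le Ch^{2H-1/2}$, and this extends to $t+h>1$ because then $m(t,h)=m(t,1-t)$. It follows that $\E\Lambda(s,1)=\infty$ exactly when $\gamma\le\frac32-2H$. In that case Lemma \ref{lem:gauss}, applied to the truncations $h\ge h_1$, gives \eqref{crit}. Now use Theorem \ref{thm:holder}.

(2) Fix $\frac12<a<a'<H$. We use the Brownian small ball estimate $\Pro(\osc(W;I)\le x)\le C\exp(-c|I|/x^2)$ and the H\"older continuity of $B^H$. They show that almost surely $\osc(X;I)\ge|I|^a$ for all sufficiently short dyadic intervals $I$.

Suppose that $\psi$ represents $\xi$. Varying the tags shows that $\sum_I\osc(\psi;I)|\Delta_IX|\le1$ for all families of sufficiently short non-overlapping intervals, where $\Delta_IX$ is the increment over $I$. For large $k$, each dyadic interval of length $2^{-k}$ except the last can be prolonged into its right neighbour so that $|\Delta_IX|\ge2^{-ka}/2$. Treating even and odd intervals separately, we get
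\[
\sum_{I\text{ dyadic},\ |I|=2^{-k}}\osc(\psi;I)=O(2^{ka}).
\]
For $k\ge n$, the dyadic left Riemann sums of levels $k$ and $k+1$ of $\psi$ against $B^H$ on $[1-2^{-n},1]$ therefore differ by $O(2^{-k(a'-a)})$. The sum of level $n$ is $O(2^{-na'})$, so their limit is $O(2^{-n(a'-a)})$. The corresponding sums against $W$ converge in probability to an It\^o integral, in the filtration of $(W,B^H)$. That integral is $O(2^{-n/3})$, since $\psi$ has bounded paths. Hence, almost surely,
\[
\xi-\int_0^{1-2^{-n}}\psi\ud X=O(2^{-n(a'-a)}).
\]
This fails for the claim of Lemma \ref{lem:bad} with $u_n=1-2^{-jn}$, where $j\ge2/(a'-a)$ is an integer.
\end{proof}

\section{Application to hedging with Young integrals}\label{sec:app}

Young's theorem \cite{Y} states that if $\psi$ is $\gamma$-H\"older, $X$ is $\alpha$-H\"older and $\gamma+\alpha>1$, then the Riemann--Stieltjes integral exists and
\begin{equation}\label{young}
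\Big|\int_s^t\psi\ud X-\psi_s(X_t-X_s)\Big|\le C\|\psi\|_\gamma\|X\|_\alpha(t-s)^{\gamma+\alpha}.
\end{equation}
For a quasi-helix of index $H$ this covers all orders $\gamma>1-H$, and it forces an expansion of $\xi$ at time $1$. We show that this expansion is the only obstruction. Put $t_n=1-2^{-n}$.

\begin{thm}\label{thm:young}
Let $X$ be a quasi-helix of index $H\ne\frac12$ in its natural filtration, with $\Var(X_1\mid\F_t)\ge c(1-t)^{2H}$ for some $c>0$. Let $\gamma_0\in[1-H,1)$. For a claim $\xi$ the following are equivalent.
\begin{enumerate}
\item For some $\gamma\in(\gamma_0,1)$, $\xi$ is represented by a strategy with $\gamma$-H\"older paths.
\item For some $\gamma\in(\gamma_0,1)$ there are $\F_{t_n}$-measurable variables $z_n,z_n'$, $n\ge0$, such that almost surely
\begin{equation}\label{exp}
\xi=z_n+z_n'(X_1-X_{t_n})+O(2^{-n(\gamma+H)}).
\end{equation}
\end{enumerate}
\end{thm}

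\begin{rmk}
Fractional Brownian motion satisfies the variance assumption, by its moving average representation.
\end{rmk}

\begin{proof}[Proof of Theorem \ref{thm:young}]
The paths of $X$ are $\alpha$-H\"older for all $\alpha<H$. Thus \eqref{young} shows that (1) implies (2), with a slightly smaller $\gamma$. Assume (2), and fix $\gamma_0<\gamma_2<\gamma_1<\gamma$.

\emph{Step 1: removing the linear term.} Put $e_n=z_n'-z_{n-1}'$, with $z_{-1}'=0$. Subtracting consecutive instances of \eqref{exp} gives
\[
b_n+e_n(X_1-X_{t_n})=O(2^{-n(\gamma+H)}),
\]
where $b_n$ is $\F_{t_n}$-measurable. Given $\F_{t_n}$, the left side is Gaussian with variance at least $ce_n^22^{-2nH}$. The probability that its modulus is less than $n^{-2}2^{-nH}|e_n|$ is therefore $O(n^{-2})$. By the Borel--Cantelli lemma, $e_n=O(n^22^{-n\gamma})$ almost surely.

Let $\chi_n$ equal $0$ before $t_n$ and $1$ after $t_{n+1}$, and be linear in between. The series $\psi^0=\sum_ne_n\chi_n$ is adapted and converges in every H\"older norm of order less than $\gamma$. Moreover $\psi^0_{t_n}=z_n'-e_n$. By \eqref{young} and \eqref{exp}, the variables
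\[
\xi'=\xi-\int_0^1\psi^0\ud X,\qquad y_n=z_n-\int_0^{t_n}\psi^0\ud X
\]
satisfy $\xi'-y_n=O(2^{-n(\gamma_1+H)})$, and $y_n$ is $\F_{t_n}$-measurable.

\emph{Step 2: unit gains on dyadic intervals.} Apply Lemma \ref{lem:unit} with H\"older order $\gamma_2$, $s=t_n$, $s'=t_{n+1}$ and $\epsilon=\frac18$. With $\ell=2^{-n-1}$ and $\eta=n^{-2}$, take
\[
h_0=2h_1=\ell\,\eta^{5/(1-H)},\qquad K=\E O_s/\eta,\qquad L=\tfrac13\eta^2\,\E\Gamma .
\]
For large $n$, \eqref{mean} and \eqref{osc} give $L\ge c\eta^2\ell h_0^{H+\gamma_2-1}$ and $K\le C\ell^H/\eta$. Hence
\[
x=Kw/L\le C\eta^{-3}(h_0/\ell)^{1-H}=C\eta^2 ,
\]
and \eqref{fail} is $O(n^{-2})$ by Lemma \ref{lem:gauss}. We obtain elementary strategies $\phi_n$ on $[t_n,t_{n+1}]$ with $\|\phi_n\|_{\gamma_2}\le n^C2^{n(\gamma_2+H)}$, such that almost surely $|\int_0^1\phi_n\ud X-1|\le\frac18$ for all large $n$. For the finitely many remaining $n$ put $\phi_n=0$.

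\emph{Step 3: correction.} Define recursively the $\F_{t_n}$-measurable variables
\[
r_n=y_n-\sum_{k<n}r_k\int_0^1\phi_k\ud X .
\]
Almost surely $|r_{n+1}|\le\frac18|r_n|+|y_{n+1}-y_n|$ for large $n$. Since $2^{-(\gamma_1+H)}>\frac14$, it follows that $r_n=O(2^{-n(\gamma_1+H)})$. Thus $\psi^1=\sum_nr_n\phi_n$ converges in the $\gamma_2$-H\"older norm. As $\gamma_2+H>1$, \eqref{young} permits termwise integration, and
\[
\int_0^1\psi^1\ud X=\lim_n(y_n-r_n)=\xi'.
\]
The strategy $\psi^0+\psi^1$ has $\gamma_2$-H\"older paths and represents $\xi$.
\end{proof}

\begin{exm}
Let $X=B^H$ with $H\neq\frac12$. The call option $(X_1-K)^+$ satisfies \eqref{exp} with $z_n'=\one_{\{X_{t_n}>K\}}$ and $z_n=(X_{t_n}-K)^+$, the remainder being zero for large $n$. By L\'evy's zero--one law, so does the indicator of any event $F\in\F_1$, with $z_n'=0$ and $z_n=\one_{\{\Pro(F\mid\F_{t_n})>1/2\}}$. These claims can therefore be hedged with any prescribed H\"older order less than $1$, even when $H<\frac12$.
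\end{exm}

\end{document}
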